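# On Approximating the Number of Relevant Variables with an Arbitrarily Large Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of distinguishing functions with at most $k$ relevant variables from functions that are far from every function with at most $K$ relevant variables. Ron and Tsur showed that almost $k$ queries are needed when $K=O(k)$. We ask what happens when $K$ may be any function of $k$, and find a sharp threshold. For every fixed $\gamma>0$, the query complexity is $\tilde\Theta(k)$ for all $k\le K\le 2^{(1-\gamma)k}$, and it is $\tilde\Theta(k^{1/3})$ for all $K\ge 2^{(1+\gamma)k}$. In the latter range the non-adaptive query complexity is $\Theta(\sqrt k)$.

## 1 Introduction

Before trying to learn an unknown function, it is useful to know whether it is governed by few variables or by a great many. One expects a rough answer to be cheaper than a precise one. In this work we determine how rough the answer must be for there to be a real saving, and how large the saving can get.

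A function $f:\{-1,1\}^n\to\{-1,1\}$ is a *$k$-junta* if it has at most $k$ relevant variables. It is *$\epsilon$-far* from a class of functions if it disagrees with each member of the class on at least an $\epsilon$-fraction of the inputs. In the *$(k,K)$-problem*, where $K\ge k$, an algorithm has query access to $f$. With probability at least $2/3$, it must accept if $f$ is a $k$-junta and reject if $f$ is $\epsilon$-far from every $K$-junta. Queries are counted in the worst case over $n$.

The case $K=k$ is junta testing, introduced by Fischer et al. [8]. For small constant $\epsilon$, its complexity is $\Theta(k\log k)$ for adaptive algorithms [3, 13] and $\tilde\Theta(k^{3/2})$ for non-adaptive ones [2, 6]. Blais, Brody and Matulef [4] proved lower bounds for small additive gaps between $k$ and $K$. For a constant multiplicative gap, Ron and Tsur [12] gave an upper bound of $O(k)$ and a lower bound of $\Omega(k/\log k)$. They also remarked that the Distinct Elements problem, from which they reduce, stays hard for small polynomial gaps.

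This suggests the following question: *Is there any gap that makes the problem substantially easier, and how easy does the problem become as $K$ tends to infinity?*

**Our Results.** Throughout, $0<\epsilon<1/2$ and $0<\gamma<1$ are arbitrary fixed constants, on which the asymptotic notation may depend. We first show that the lower bound of [12] persists for exponential gaps.

**Theorem 1.1** *For $k\le K\le 2^{(1-\gamma)k}$, every algorithm for the $(k,K)$-problem performs $\Omega(k/\log k)$ queries.*

Moreover, no gap removes the polynomial dependence on $k$.

**Theorem 1.2** *For every $K\ge k$, every algorithm for the $(k,K)$-problem performs $\Omega(k^{1/3})$ queries.*

Our main result is that the range of $K$ in the first theorem and the exponent in the second are both best possible.

**Theorem 1.3** *For $K\ge 2^{(1+\gamma)k}$, there is an algorithm for the $(k,K)$-problem that performs $O(k^{1/3}\log^2k)$ queries.*

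These theorems determine the complexity, up to logarithmic factors, outside the window $\log_2K=(1+o(1))k$. We do not determine it inside that window. To our knowledge, no algorithm with $k^{1-\Omega(1)}$ classical queries had been given for any $K$.

The algorithm of Theorem 1.3 is adaptive, and this is necessary.

**Theorem 1.4** *For $K\ge 2^{(1+\gamma)k}$, the non-adaptive query complexity of the $(k,K)$-problem is $\Theta(\sqrt k)$.*

**Techniques.** Theorem 1.1 combines known ideas. We use the addressing functions of [12] with an address of almost $k$ bits, together with the moment-matching method for support size [11, 16, 17]. A related combination appears in quantum lower bounds of Bao, Gao and Yao [1]. For Theorem 1.2 we hide a random halfspace by multiplying it by a random $k$-junta.

The starting point for the upper bounds is Bourgain's theorem [5], in the sharp form of Kindler, Kirshner and O'Donnell [9]. Informally, a function far from all juntas of exponential size is at least as sensitive to noise as majority: a random set of density $\delta$ has expected influence $\Omega(\sqrt\delta)$. A version of this statement, with $\delta=1/k$, turns the algorithm of [12] into the algorithm of Theorem 1.4.

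To go below $\sqrt k$ we take a set of density $\delta=k^{-2/3}$. A $k$-junta has about $\delta k=k^{1/3}$ relevant variables in this set, and these can be removed by binary search, as in [3]. For a far function, one expects that $1/\sqrt\delta=k^{1/3}$ random subcubes suffice to meet a majority-like part of its boundary. The difficulty is to recognize such a part when influential variables mask it. We explore subcubes by a branching process in which each subcube has $b$ children, and each free variable stays free in a child with probability $p$. A single variable then reproduces at rate $bp$, whereas a gradient spread over many variables reproduces at a rate proportional to $b\sqrt p$. We choose $b$ and $p$ so that the former dies out and the latter survives. The analysis draws on the semigroup proof of Talagrand's $L^1$ Poincaré inequality [15], and on the use of gradients under random restrictions in [7].

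**Organization.** Section 2 contains notation and basic facts. We prove Theorem 1.1 in Section 3, Theorems 1.2 and 1.3 in Section 4, and Theorem 1.4 in Section 5.

## 2 Preliminaries

We assume that $k$ is sufficiently large. A quantity is *negligible*, denoted $\mathrm{negl}$, if it is at most $2^{-k^{\Omega(1)}}$, uniformly in $n$ and $f$. A *random set of density $p$* includes each coordinate independently with probability $p$. We write $|u|_2$ and $|u|_\infty$ for norms of vectors, $u_S$ for the restriction of $u$ to $S$, and $\|g\|_q$ for norms of functions under the uniform distribution.

A string $\rho\in\{-1,0,1\}^n$ describes a subcube, whose set of free coordinates is $\mathrm{fr}(\rho)=\{i:\rho_i=0\}$. For $x\in\{-1,1\}^n$, the string $x^S$ is obtained from $x$ by setting the coordinates in $S$ to $0$. For a function $g$ on $\{-1,1\}^n$, we let $g(\rho)$ be its average over the subcube $\rho$. For a function $U$ on either domain, let
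$$\partial_iU(\rho)=\tfrac12\big(U(\rho^{i\to1})-U(\rho^{i\to-1})\big).$$
This value does not depend on $\rho_i$.

**Definition 2.1** *The* independence test *on $S$ selects a uniform $x$ and two independent uniform points $y,y'$ in the subcube $x^S$. It* succeeds *if $f(y)\neq f(y')$. The* influence *$I(S)$ is the probability that it succeeds.*

The following facts are standard [8, 10]. First,
$$2I(S)=\mathrm E_x\big[1-f(x^S)^2\big]=\sum_{A\cap S\ne\emptyset}\hat f(A)^2. \tag{1}$$
If $f$ is $\epsilon$-far from every $K$-junta and $S$ omits at most $K$ coordinates, then $I(S)\ge\epsilon$.

For $0\le r\le1$, the noise operator $T_r^S$ multiplies $\hat g(A)$ by $r^{|A\cap S|}$. It is a contraction in every $L^q$, and we omit $S$ when it consists of all the variables. The hypercontractive inequality states that $\|T_rg\|_q\le\|g\|_2$ if $q\ge2$ and $r^2\le1/(q-1)$. Since $a(1-\beta)^{a-1}\le1/\beta$ for integers $a\ge1$ and $0<\beta<1$, every Boolean $f$ satisfies
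$$\sum_i\|T_{\sqrt{1-\beta}}\,\partial_if\|_2^2\le1/\beta. \tag{2}$$

**Claim 2.1** *Let $u\in\mathbb R^n$, let $S$ be a random set of density $p$, and let $Y\in[0,1]$ be a random variable, which may depend on $S$. Then $\mathrm E[Y\,|u_S|_2]\le\sqrt p\,|u|_2\,\mathrm E[Y]+|u|_\infty$.*

**Proof:** Assume $u\neq0$. The variable $|u_S|_2^2$ has mean $p|u|_2^2$ and variance at most $p|u|_2^2|u|_\infty^2$. Hence
$$\mathrm E\,\big||u_S|_2-\sqrt p\,|u|_2\big|\le\frac{\mathrm E\,\big||u_S|_2^2-p|u|_2^2\big|}{\sqrt p\,|u|_2}\le|u|_\infty,$$
and the claim follows. ■

## 3 Distinguishing between $k$-Juntas and Functions Far From Every $2^{(1-\gamma)k}$-Junta

We need a lower bound for Distinct Elements in which, on one side, almost all the mass lies on colors that never repeat. We include a proof. The choice of points in the next claim follows Špalek's dual polynomial for OR [14].

**Claim 3.1** *For integers $M\ge2$ and $m\ge1$, there are probability measures $\mu_0,\mu_1$ on $X=\{0,1\}\cup\{Mj^2:1\le j\le m\}$ that have the same first $m$ moments and satisfy $\mu_0(0)\ge1-7/M$ and $\mu_1(0)=0$.*

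**Proof:** Let $\omega_x=\prod_{y\in X\setminus\{x\}}(x-y)^{-1}$. By Lagrange interpolation, $\sum_x\omega_xP(x)=0$ for every polynomial $P$ of degree at most $m$. The weights $\omega_0$ and $\omega_1$ have opposite signs, and
$$\frac{|\omega_{Mj^2}|}{|\omega_0|}=\frac{2}{Mj^2-1}\cdot\frac{(m!)^2}{(m-j)!\,(m+j)!}\le\frac4{Mj^2}.$$
These ratios sum to at most $7/M$. Let $\mu_0$ be the normalized part of $\omega$ that has the sign of $\omega_0$, and let $\mu_1$ be the other part, normalized. ■

Let $M$ be a constant, $t=\lfloor\gamma k/8\rfloor$ and $m=\lceil2\ln t\rceil$. For $\sigma\in\{0,1\}$ we construct a random source $P_\sigma$. Independently for each $x\in X\setminus\{0\}$, create $\mathrm{Poisson}(t\mu_\sigma(x)/x)$ colors of weight $x$. Add a special item of weight $t\mu_\sigma(0)$. A sample selects a color or the special item with probability proportional to its weight. Each selection of the special item produces an entirely new color.

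The total weight $W$ has mean $t$ and variance at most $tMm^2$. Thus $W=(1+o(1))t$ with probability $1-o(1)$. (If $W=0$, define the source arbitrarily.)

**Claim 3.2** *For $q\le t/(40Mm)$, the patterns of equalities among $q$ samples from $P_0$ and among $q$ samples from $P_1$ have variation distance $o(1)$.*

**Proof:** Let $\theta=1/(20Mm)$ and draw $\mathrm{Poisson}(\theta W)$ samples. With probability $1-o(1)$ there are at least $q$ of them. Let $N_j$ be the number of colors drawn exactly $j$ times. By Poisson thinning, $N_1,N_2,\ldots$ are independent Poisson variables with means
$$t\theta\sum_{x\in X}\mu_\sigma(x)\,e^{-\theta x}\frac{(\theta x)^{j-1}}{j!},$$
where the term $x=0$ accounts for the special item.

Expand $e^{-\theta x}$ as a power series. The terms of total degree at most $m$ in $x$ contribute equally for $\sigma=0$ and $\sigma=1$. Since $2\theta x\le m/10$, the absolute differences of the means sum to at most
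$$2t\theta\sum_{\ell>m}\frac{(m/10)^\ell}{\ell!}\le2t\sum_{\ell>m}(e/10)^\ell=o(1).$$
This bounds the variation distance between the two sequences $(N_j)$. Given $(N_j)$, the pattern is a uniformly random partition with these part sizes in both cases. ■

**Proof of Theorem 1.1:** Let $a=\lfloor(1-\gamma/2)k\rfloor$. Color each address $z\in\{-1,1\}^a$ by an independent sample from $P_\sigma$. Map the colors that occur into $[2^a]$ by a uniformly random injection, and let $c(z)$ be the resulting index of $z$. For $y\in\{-1,1\}^{2^a}$, define $f(z,y)=y_{c(z)}$.

If $\sigma=1$, the number of colors created is Poisson with mean at most $t$. So with probability $1-o(1)$, the function $f$ has at most $a+2t\le k$ relevant variables.

If $\sigma=0$, then with probability $1-o(1)$, at least a $(1-7/M-o(1))$-fraction of the addresses have a variable of their own. A $K$-junta ignores all but $K=o(2^a)$ of these variables, and it errs on half the inputs of each address whose variable it ignores. For a sufficiently large $M=M(\epsilon)$, the function $f$ is therefore $\epsilon$-far from every $K$-junta.

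An algorithm making $q$ queries sees at most $q$ samples under random names, even if it is told $c(z)$ for each queried address. Its view can be simulated from the pattern of equalities, so Claim 3.2 gives $q=\Omega(k/\log k)$. ■

## 4 Distinguishing between $k$-Juntas and Functions Far From Every $2^{(1+\gamma)k}$-Junta

### 4.1 The Lower Bound

Fix any $K$ and let $n$ tend to infinity. Select independently a sequence $J$ of $k$ independent uniform indices in $[n]$, a uniformly random $h:\{-1,1\}^k\to\{-1,1\}$, and a standard Gaussian vector $w\in\mathbb R^n$. Let $Z(x)=\langle w,x\rangle/\sqrt n$, and define
$$f_{\rm yes}(x)=h(x_J),\qquad f_{\rm no}(x)=h(x_J)\cdot\mathrm{sgn}\,Z(x).$$

The function $f_{\rm yes}$ is a $k$-junta. With probability $1-o(1)$ we have $|w|_\infty=o(|w|_2)$. In that case, by the Berry–Esseen theorem, $\mathrm{sgn}\,Z$ has mean $o(1)$ on every subcube that fixes at most $k+K$ coordinates. Hence $f_{\rm no}$ is $(1/2-o(1))$-far from every $K$-junta.

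We say that two points $x,y$ *collide* if $x_J=y_J$, and are *separated* if $\mathrm{sgn}\,Z(x)\ne\mathrm{sgn}\,Z(y)$. Two fixed points at relative Hamming distance $\Delta$ collide with probability at most $e^{-k\Delta}$. They are separated with probability $\frac2\pi\arcsin\sqrt\Delta\le\sqrt\Delta$.

**Claim 4.1** *Call a run* bad *if two of its queries collide and are separated. The probabilities that a deterministic algorithm accepts $f_{\rm yes}$ and $f_{\rm no}$ differ by at most the probability that its run on $f_{\rm yes}$ is bad.*

**Proof:** Fix $J$, $w$ and a transcript that is not bad, and suppose that its queries form $c$ collision classes. For both functions, the probability of this transcript over $h$ is $2^{-c}$ if the answers are constant on each class, and is $0$ otherwise. ■

**Proof of Theorem 1.2:** By Yao's principle, it suffices to consider a decision tree of depth $q\ge1$. At most $2^qq^2$ pairs of its queries lie on a common path. The probability that any such pair at distance greater than $4q/k$ collides is at most $2^qq^2e^{-4q}\le0.04$.

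Suppose that no such pair collides. In the run on $f_{\rm yes}$, pair each query with the first query of its collision class. If the run is bad, then one of these at most $q$ pairs is separated. Since $w$ is independent of $J$ and of the run, this has probability at most $q\sqrt{4q/k}$. By Claim 4.1, a correct algorithm must satisfy $0.04+2q^{3/2}/\sqrt k\ge1/3-o(1)$. ■

### 4.2 Stable Functions

**Definition 4.1** *A function $f$ is* $\eta$-stable *if there is a set $J$ of size at most $(1+\gamma/2)k$ such that $\mathrm E_S[I(S\setminus J)]\le40\eta$, where $S$ is a random set of density $1/k$.*

Functions that are not stable are handled by the procedure in Figure 1. It is essentially the algorithm of Ron and Tsur [12], with a larger influence threshold.

> **Filter$(\eta)$**
>
> 1. Repeat $\Theta(1/\gamma^2)$ times: select a random set $S$ of density $1/k$, and run $\lceil\ln(100/\gamma)/\eta\rceil$ independence tests on $S$. The repetition is *quiet* if none of them succeeds.
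> 2. Accept if and only if at least a $(1/e-\gamma/20)$-fraction of the repetitions are quiet.

*Figure 1: The procedure Filter.*

**Claim 4.2** *Filter$(\eta)$ is non-adaptive and performs $O(1/\eta)$ queries. It accepts every $k$-junta, and rejects every function that is not $\eta$-stable, with probability at least $9/10$.*

**Proof:** For a $k$-junta, a repetition is quiet with probability at least $(1-1/k)^k\ge1/e-\gamma/40$.

Now suppose that $f$ is not $\eta$-stable, and let $J=\{i:I(\{i\})\ge\eta\}$. We show that $\Pr[I(S)<\eta]\le1/e-\gamma/9$. If $|J|>(1+\gamma/2)k$, this holds because $S$ misses $J$ with probability at most $e^{-1-\gamma/2}$.

Otherwise, $X(S)=I(S\setminus J)$ has mean greater than $40\eta$. By (1), the differences $X(S)-X(S\setminus\{i\})$ lie in $[0,\eta]$, and their sum over $i$ is at most $X(S)$. The Efron–Stein inequality gives
$$\mathrm{Var}[X]\le\sum_i\mathrm E\big[(X(S)-X(S\setminus\{i\}))^2\big]\le\eta\,\mathrm E[X].$$
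By Chebyshev's inequality, $\Pr[I(S)<\eta]\le\Pr[X\le\mathrm E[X]/2]\le1/10$, which suffices.

In both cases a repetition is quiet with probability at most $1/e-\gamma/9+\gamma/100\le1/e-\gamma/10$. The claim follows from a Chernoff bound. ■

The next claim says that if a stable function is far from large juntas, then every function near it has a substantial gradient that is spread over many variables. From here on, let
$$\nu=k^{-3}\qquad\text{and}\qquad g=T_{1-\nu}f.$$
By (2), $\sum_i\|\partial_ig\|_2^2\le1/\nu$.

**Claim 4.3** *Let $\eta\le\epsilon/(80k^{1/4})$. Suppose that $f$ is $\eta$-stable, with set $J$, and is $\epsilon$-far from every $2^{(1+\gamma)k}$-junta. Then there is a map $V:\{-1,1\}^n\to\mathbb R^n$ such that:*

1. *$|V(x)|_2\le2$ for every $x$, and $\mathrm E_x|V(x)|_\infty$ is negligible.*
2. *$V_i\equiv0$ unless $i\notin J$ and $\|\partial_ig\|_2\le2^{-\gamma k/8}$.*
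3. *Every $h:\{-1,1\}^n\to\mathbb R$ satisfies $\sum_i\mathrm E[V_i\,\partial_ih]\ge\epsilon-2\|h-f\|_1$.*

**Proof:** Let $\beta=k^{-3/4}$ and $\tau=2^{-\gamma k/4}$. For an assignment $z$ to $J$, let $f_z$ be the restricted function, and let $\lambda_i(z)=\|T_{\sqrt{1-\beta}}\,\partial_if_z\|_2^2$. Let $\Lambda$ consist of those $i\notin J$ for which $\|\partial_ig\|_2^2\le\tau$ and $\lambda_i(z)\le\tau$ for every $z$. By (2), the number of coordinates outside $\Lambda$ is at most
$$|J|+\frac1{\nu\tau}+\frac{2^{|J|}}{\beta\tau}\le2^{(1+\gamma)k}.$$
Hence $I(\Lambda)\ge\epsilon$. Let $F=T_{1-\beta}^{[n]\setminus J}f$, and define
$$V_i=\int_0^1T_r^\Lambda\,\partial_iF\,dr\quad\text{for }i\in\Lambda,\qquad V_i=0\quad\text{for }i\notin\Lambda.$$
Item 2 is immediate.

For Item 1, fix $x$ and $r<1$. Obtain $y$ from $x$ by resampling each coordinate in $\Lambda$ with probability $1-r$. The variables $\xi_i=(y_i-rx_i)/\sqrt{1-r^2}$, for $i\in\Lambda$, are orthonormal, and
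$$\mathrm E[F(y)\xi_i]=\sqrt{1-r^2}\;T_r^\Lambda\partial_iF(x).$$
Since $|F|\le1$, Bessel's inequality gives $|V(x)|_2\le\int_0^1(1-r^2)^{-1/2}dr\le2$. Next, by contraction, by hypercontractivity for each $z$, and by (2),
$$\mathrm E\,|V|_\infty^{2+\beta}\le\sum_{i\in\Lambda}\|\partial_iF\|_{2+\beta}^{2+\beta}\le\mathrm E_z\sum_{i\in\Lambda}\lambda_i(z)^{1+\beta/2}\le\frac{\tau^{\beta/2}}\beta.$$
The right-hand side is negligible, and therefore so is $\mathrm E|V|_\infty$.

For Item 3, let $\varphi=F-T_0^\Lambda F$, so that $|\varphi|\le2$. For $i\in\Lambda$ we have
$$V_i(x)=\sum_{A\ni i}\frac{\hat F(A)}{|A\cap\Lambda|}\prod_{j\in A\setminus\{i\}}x_j.$$
Consequently,
$$\sum_i\mathrm E[V_i\,\partial_ih]=\sum_{A\cap\Lambda\ne\emptyset}\hat F(A)\hat h(A)=\mathrm E[\varphi h]\ge\mathrm E[\varphi f]-2\|h-f\|_1.$$
By concavity, $1-(1-\beta)^a\le\beta k\,(1-(1-1/k)^a)$ for every integer $a\ge0$. Together with (1) and stability, this gives
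$$\mathrm E[\varphi f]\ge2I(\Lambda)-\sum_A\hat f(A)^2\big(1-(1-\beta)^{|A\setminus J|}\big)\ge2\epsilon-80\eta\beta k\ge\epsilon.\qquad■$$

### 4.3 The Algorithm

A *noisy query* at $y$ resamples each coordinate of $y$ with probability $\nu$ and queries $f$ at the resulting point. Its answer has mean $g(y)$. A *random child* $\rho'$ of a subcube $\rho$ is obtained by treating each free coordinate independently: it stays free with probability $1/256$, and otherwise receives a uniform sign. Set
$$\delta=k^{-2/3},\qquad d=\lceil20\ln k\rceil,\qquad B=\lceil20dk^{1/3}\rceil,\qquad N=\lceil200B/\epsilon\rceil.$$

> **Search**
>
> 1. Select a random set $S$ of density $\delta$. Assign each coordinate independently and uniformly to one of $2B$ blocks.
> 2. Perform $N$ rounds. In each round select a uniform $x$, call Explore$(x^S,0)$, and then delete all marked blocks from $S$.
> 3. Accept.
>
> **Explore$(\rho,j)$**
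>
> 1. Make noisy queries at $64d$ independent uniform points of $\rho$. If all the answers agree, return. Otherwise the call is *active*. Let $y,y'$ be the first two points with different answers.
> 2. For $0\le\ell\le2B$, let $y^{(\ell)}$ agree with $y'$ on the first $\ell$ blocks and with $y$ elsewhere. By binary search with noisy queries, find $\ell$ such that the recorded answers at $y^{(\ell-1)}$ and $y^{(\ell)}$ differ. Mark block $\ell$.
> 3. If $j=d$, or if there have now been more than $B$ active calls over all rounds, halt and reject.
> 4. For each of $128$ independent random children $\rho'$ of $\rho$, call Explore$(\rho',j+1)$.

*Figure 2: The procedure Search.*

There are at most $N+128B$ calls, and each makes $O(\log k)$ queries. Thus Search performs $O(k^{1/3}\log^2k)$ queries. In the analysis, we imagine that each round generates its entire $128$-ary tree of depth $d$, with all the sample points, in advance.

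**Claim 4.4** *Search accepts every $k$-junta with probability at least $9/10$.*

**Proof:** With probability $1-o(1)$, no noisy query resamples a relevant variable. With probability at least $0.95$, the initial set $S$ contains at most $20k^{1/3}$ relevant variables.

Fix a variable and a round. The nodes in which this variable is free are dominated by a branching process with offspring distribution $\mathrm{Bin}(128,1/256)$. There are more than $d$ such nodes with probability at most
$$\Pr[\mathrm{Bin}(128d,1/256)\ge d]\le e^{-d/6}\le k^{-3}.$$
So with probability $1-o(1)$, every relevant variable is free in at most $d$ nodes of every round. In particular, it is not free at depth $d$.

Suppose that all these events hold. Then no call at depth $d$ is active. Each active call marks a block containing a relevant variable that is free in that call, and this variable leaves $S$ at the end of the round. There are therefore at most $20k^{1/3}d\le B$ active calls, and Search accepts. ■

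For far functions we use repeatedly clipped averages of $g$. For an integer $D\ge1$, let
$$\psi_D(u)=\max\{-1,\min\{1,(1+1/D)u\}\}.$$
On $[-1,1]$, this function is $(1+1/D)$-Lipschitz and satisfies
$$1-\sigma\psi_D(u)\le(1+1/D)(1-\sigma u)\qquad\text{for }\sigma=\pm1. \tag{3}$$
Clipping ensures that a nearly constant subcube cannot carry a spread-out gradient.

**Claim 4.5** *Let $W:\{-1,0,1\}^n\to[-1,1]$, let $G(\rho)=\mathrm E[W(\rho')]$ for a random child $\rho'$ of $\rho$, and let $U=\psi_D\circ G$. Then for every $\rho$:*

1. *$\sum_{i\in\mathrm{fr}(\rho)}(\partial_iU(\rho))^2\le16$.*
2. *If $|G(\rho)|\ge1-1/(4D)$, then $\sum_{i\in\mathrm{fr}(\rho)}|\partial_iU(\rho)|\le32D$.*

**Proof:** For $i\in\mathrm{fr}(\rho)$, let $c_i=\max_{\sigma=\pm1}|G(\rho^{i\to\sigma})-G(\rho)|$. We have $G(\rho^{i\to\sigma})=\mathrm E[W(\rho')\mid\rho'_i=\sigma]$, and each sign has probability at least $1/4$. Since the coordinates of $\rho'$ are independent,
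$$\tfrac14\sum_ic_i^2\le\sum_i\mathrm{Var}\big[\mathrm E[W(\rho')\mid\rho'_i]\big]\le\mathrm{Var}[W(\rho')]\le1.$$
Item 1 follows because $|\partial_iU(\rho)|\le2c_i$.

For Item 2, note that $\psi_D(u)=\mathrm{sgn}\,u$ whenever $|u|\ge1-1/(2D)$. Hence $\partial_iU(\rho)=0$ unless $c_i>1/(4D)$, and the sum is at most $8D\sum_ic_i^2\le32D$. ■

Define functions on subcubes by
$$G_d=g,\qquad U_j=\psi_d\circ G_j\quad(0\le j\le d),\qquad G_j(\rho)=\mathrm E[U_{j+1}(\rho')]\quad(0\le j<d).$$
Since $g(\rho)=\mathrm E[g(\rho')]$, Claim 4.5 applies to every pair $G_j,U_j$. Each of these functions $H$ satisfies
$$1-\sigma H(\rho)\le4(1-\sigma g(\rho))\quad(\sigma=\pm1),\qquad|\partial_iH(\rho)|\le4\,\mathrm E_{y\in\rho}|\partial_ig(y)|. \tag{4}$$
Indeed, both bounds hold for $G_d$ with constant $1$, and averaging over children preserves them. Each application of $\psi_d$ costs a factor of $1+1/d$, and $(1+1/d)^{d+1}\le4$.

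Let $\pi_j(\rho)$ be the probability that Explore$(\rho,j)$ reaches an active call at depth $d$ when the budget $B$ is ignored. The following claim is the main step: a spread-out gradient forces the branching process to survive.

**Claim 4.6** *Let $C_j=32d\cdot1024^{d-j}$. For every $\rho$, every $0\le j\le d$ and every nonnegative $u\in\mathbb R^n$,*
$$\sum_{i\in\mathrm{fr}(\rho)}u_i|\partial_iU_j(\rho)|\le16\,|u_{\mathrm{fr}(\rho)}|_2\,\pi_j(\rho)+C_j|u|_\infty.$$

**Proof:** We use downward induction on $j$. Denote the left-hand side by $X$, and let $s=|u_{\mathrm{fr}(\rho)}|_2$. Item 1 of Claim 4.5 gives $X\le4s$, so we are done if $\pi_j(\rho)\ge1/4$. By Item 2, we are also done if $|G_j(\rho)|\ge1-1/(4d)$. Assume that neither holds.

By (4), a noisy query at a uniform point of $\rho$ returns each answer with probability at least $1/(32d)$. The call is thus active with probability at least $1-2e^{-2}\ge1/2$. As $\pi_j(\rho)<1/4$, we must have $j<d$. Writing $\bar\pi=\mathrm E[\pi_{j+1}(\rho')]$, we get
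$$\pi_j(\rho)\ge\tfrac12\big(1-(1-\bar\pi)^{128}\big)\ge\tfrac14\min\{1,128\bar\pi\},$$
and hence $\pi_j(\rho)\ge32\bar\pi$.

For $i\in\mathrm{fr}(\rho)$ we have $|\partial_iU_j(\rho)|\le2\,\mathrm E|\partial_iU_{j+1}(\rho')|$. The value $\partial_iU_{j+1}(\rho')$ is independent of the event $i\in\mathrm{fr}(\rho')$, which has probability $1/256$. The induction hypothesis and Claim 2.1 now give
$$\begin{aligned}
X&\le512\;\mathrm E\sum_{i\in\mathrm{fr}(\rho')}u_i|\partial_iU_{j+1}(\rho')|\\
&\le512\Big(16\Big(\frac{s\bar\pi}{16}+|u|_\infty\Big)+C_{j+1}|u|_\infty\Big)\\
&\le16s\,\pi_j(\rho)+C_j|u|_\infty.\qquad■
\end{aligned}$$

Note that $C_0=\mathrm{poly}(k)$. Suppose now that $f$ satisfies the hypotheses of Claim 4.3, and let $V$ be the map that it provides. Define
$$a_i(S)=\mathrm E_x\big[|V_i(x)|\cdot|\partial_iU_0(x^S)|\big].$$
This value does not depend on whether $i\in S$. By (4) and the Cauchy–Schwarz inequality,
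$$a_i(S)\le A_i:=4\|V_i\|_2\|\partial_ig\|_2,\qquad\sum_iA_i\le8/\sqrt\nu. \tag{5}$$

Let $R_t$ be the indicator that round $t$ is started, and let $S_t$ be the set $S$ at its start (or $\emptyset$ if it is not started). The set $S_t$ depends on earlier answers. We show that on the support of $V$ it nevertheless behaves like a random set of density at least $\delta/2$.

**Claim 4.7** *For every round $t$,*
$$\mathrm E\Big[R_t\sum_{i\in S_t}a_i(S_t)\Big]\ge\frac\delta2\,\mathrm E\Big[R_t\sum_{i=1}^na_i(S_t)\Big]-\mathrm{negl}.$$

**Proof:** Fix $i$ with $V_i\not\equiv0$. We couple two runs of Search. In run 0 the coordinate $i$ is left out of the initial set, and in run 1 it is included. All other random choices are shared.

The *potential queries* of a round are the sample points in its entire tree, together with the points $y^{(\ell)}$ for every ordered pair of sample points at a common node. There are $\mathrm{poly}(k)$ of them, and each is uniformly distributed given the earlier rounds. Give each potential query its own uniform threshold in $[-1,1]$, shared by the two runs. Answer $1$ at a point $y$ exactly when the threshold is below $g(y)$. This produces the correct distribution of answers in each run.

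As long as the answers in the two runs agree, corresponding queries differ at most in coordinate $i$. Let $\mathcal E_i$ be the event that some potential query $y$ of run 0 has its threshold between $g(y^{i\to1})$ and $g(y^{i\to-1})$. By Item 2 of Claim 4.3,
$$\Pr[\mathcal E_i]\le\mathrm{poly}(k)\,\|\partial_ig\|_1\le\mathrm{poly}(k)\,2^{-\gamma k/8}.$$
Outside $\mathcal E_i$ the two runs receive the same answers and mark the same blocks, so they have the same value of $R_ta_i(S_t)$. Let $m_i$ be the expectation of this value in run 0. Then
$$\mathrm E[R_ta_i(S_t)]\le m_i+A_i\Pr[\mathcal E_i].$$

Run 0 does not depend on the block of $i$, because $i$ is never free in it. If it starts round $t$, it has marked at most $B$ of the $2B$ blocks. So, given such a run, the block of $i$ is still unmarked with probability at least $1/2$. When this happens and $\mathcal E_i$ does not occur, we have $i\in S_t$ in run 1. As $i$ belongs to the initial set with probability $\delta$,
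$$\mathrm E[R_t\mathbf 1_{i\in S_t}a_i(S_t)]\ge\delta\big(m_i/2-A_i\Pr[\mathcal E_i]\big).$$
Combine the last two inequalities, sum over $i$, and use (5). ■

**Proof of Theorem 1.3:** Let $\eta=\epsilon/(80k^{1/4})$. The algorithm runs Filter$(\eta)$ and Search, and accepts if both accept. It performs $O(k^{1/3}\log^2k)$ queries. By Claims 4.2 and 4.4, it accepts every $k$-junta with probability at least $4/5$.

Let $f$ be $\epsilon$-far from every $2^{(1+\gamma)k}$-junta. By Claim 4.2 we may assume that $f$ is $\eta$-stable, so that Claim 4.3 applies. Let $P$ be the probability that Search accepts. We bound
$$\Sigma=\sum_{t=1}^N\mathrm E\Big[R_t\sum_{i\in S_t}a_i(S_t)\Big]$$
from both sides.

A round that starts at the subcube $x^S$ rejects with probability at least $\pi_0(x^S)$. At most one round rejects, so $\sum_t\mathrm E[R_t\pi_0(x^{S_t})]\le1$, where $x$ is uniform and independent of the earlier rounds. For each fixed $x$, apply Claim 4.6 with $u_i=|V_i(x)|$. Then use $S_t\subseteq S_1$, and apply Claim 2.1 to the random set $S_1$ with $Y=R_t\pi_0(x^{S_t})$. By Item 1 of Claim 4.3,
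$$\Sigma\le16\sum_t\mathrm E\big[R_t\,\pi_0(x^{S_t})\,|V(x)_{S_1}|_2\big]+\mathrm{negl}\le32\sqrt\delta+\mathrm{negl}. \tag{6}$$

For the lower bound, let $\alpha(S)$ be the probability that the first call of a round with set $S$ is active. Considering only its first two queries gives $2\alpha(S)\ge\mathrm E_x[1-g(x^S)^2]$. Comparing Fourier expansions gives $\mathrm E[f(x)g(x^S)]\ge\mathrm E[g(x^S)^2]$. Hence, by (4), the function $h(x)=U_0(x^S)$ satisfies
$$\|h-f\|_1=\mathrm E[1-f(x)U_0(x^S)]\le4\,\mathrm E[1-f(x)g(x^S)]\le8\alpha(S).$$
The derivative $\partial_ih(x)$ equals $\partial_iU_0(x^S)$ for $i\notin S$, and is $0$ for $i\in S$. Item 3 of Claim 4.3 therefore shows that $\sum_ia_i(S)\ge\epsilon-16\alpha(S)$ for every $S$.

A run has at most $B+1$ active calls, so $\sum_t\mathrm E[R_t\alpha(S_t)]\le B+1$. Also, $\mathrm E[R_t]\ge P$ for every $t$. By Claim 4.7,
$$\Sigma\ge\frac\delta2\big(\epsilon NP-16(B+1)\big)-\mathrm{negl}. \tag{7}$$
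From (6) and (7),
$$\epsilon NP\le16(B+1)+64k^{1/3}+\mathrm{negl}\le20B.$$
By the choice of $N$, we conclude that $P\le1/10$. ■

## 5 Restricting the Problem to Non-adaptive Algorithms

In this section we prove Theorem 1.4.

### 5.1 The Lower Bound

We use the functions of Section 4.1 and fix a set $Q$ of $q$ queries. By Claim 4.1, it suffices to show that the run is bad with probability at most $5q/\sqrt k$.

Call a pair $x,y$ at relative distance $\Delta$ *tame* if $|Z(x)-Z(y)|\le\sqrt k\,\Delta$. As before, pair each query with the first query of its collision class. In a bad run one of these at most $q$ pairs is separated, and that pair is either tame or not.

We first consider tame pairs. Fix $w$. A pair that is tame and separated satisfies $k\Delta\ge\sqrt k\,(|Z(x)|+|Z(y)|)$. Let $Y=\sum_{x\in Q}e^{-\sqrt k|Z(x)|}$. By a union bound, the probability over $J$ that any such pair collides is at most $\min\{1,Y^2\}\le Y$. Each $Z(x)$ is a standard Gaussian, so $\mathrm E[Y]\le q/\sqrt k$.

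For the other pairs, fix $J$, which determines the pairing. Consider one pair $x,y$, at distance $\Delta>0$. The variables $Z_-=Z(x)-Z(y)$ and $Z_+=Z(x)+Z(y)$ are independent Gaussians with variances $4\Delta$ and $4(1-\Delta)$. The pair is separated exactly when $|Z_+|<|Z_-|$.

If $\Delta\le1/2$, this has probability at most $|Z_-|$ given $Z_-$. So the pair is separated and not tame with probability at most
$$\mathrm E\big[|Z_-|\,\mathbf 1_{|Z_-|>\sqrt k\Delta}\big]\le\frac{\mathrm E[Z_-^2]}{\sqrt k\,\Delta}=\frac4{\sqrt k}.$$
If $\Delta>1/2$, then by Chebyshev's inequality the pair fails to be tame with probability at most $8/k\le4/\sqrt k$. Summing over the pairs and adding the tame case gives $5q/\sqrt k$. Hence $q=\Omega(\sqrt k)$. ■

### 5.2 The Algorithm

The algorithm is Filter$(\eta)$ with $\eta=\epsilon/(4000\sqrt k)$, which performs $O(\sqrt k)$ non-adaptive queries. By Claim 4.2, its correctness follows from the next claim. The claim is a version of the theorem of [5, 9], and we derive it from the tools above.

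**Claim 5.1** *For $\eta=\epsilon/(4000\sqrt k)$, no $\eta$-stable function is $\epsilon$-far from every $2^{(1+\gamma)k}$-junta.*

**Proof:** Suppose that $f$ is such a function, and take $J$ and $V$ as in Claim 4.3. Let $S$ be a random subset of $[n]\setminus J$ of density $1/k$, so that $\mathrm E[I(S)]\le40\eta$. Let $U(\rho)=\psi_1(f(\rho))$, and define
$$a_i(S)=\mathrm E_x\big[|V_i(x)|\cdot|\partial_iU(x^S)|\big].$$

By (3) and (1), the function $h(x)=U(x^S)$ satisfies $\|h-f\|_1\le4I(S)$. Item 3 of Claim 4.3 gives $\sum_ia_i(S)\ge\epsilon-8I(S)$. The value $a_i(S)$ vanishes for $i\in J$ and does not depend on whether $i\in S$. Therefore
$$\mathrm E\sum_{i\in S}a_i(S)=\frac1k\,\mathrm E\sum_{i=1}^na_i(S)\ge\frac{\epsilon-320\eta}k\ge\frac\epsilon{2k}.$$

On the other hand, let $Y$ be the indicator of the event $|f(x^S)|<3/4$. By (1), $\mathrm E[Y]\le\frac{32}7\,\mathrm E[I(S)]\le183\eta$. Applying Claim 4.5 with $D=1$ and $G=f$, and then Claim 2.1, we obtain
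$$\mathrm E\sum_{i\in S}a_i(S)\le4\,\mathrm E\big[Y\,|V(x)_S|_2\big]+32\,\mathrm E|V(x)|_\infty\le\frac{8\cdot183\,\eta}{\sqrt k}+\mathrm{negl}<\frac\epsilon{2k},$$
a contradiction. ■
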